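# On the smoothness needed to generate a density with Barron functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Ge, Ma, Risteski and Arora showed that a small neural network can approximately generate any distribution obtained by passing noise through a composition of Barron functions. We ask how smooth a density must be in order to arise in this way. In dimension $m$, the classical argument by a transport map needs more than $m/2$ derivatives.

We show that the threshold is $\frac m2-1+\frac md$, where $d\ge m$ is the number of Gaussian or uniform noise variables. Above it, every positive Hölder density that agrees with the base density outside a compact set is generated exactly by a single Barron function. Below it, a generic such density is generated by no composition of Barron functions, of any length and any finite intermediate dimensions. For $d>m$ we also find the sharp exponent of Wasserstein approximation below the threshold.

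In particular, for all $d\ge m\ge2$, some distribution is generated by one Barron function from $d+1$ noise variables, but by no composition of Barron functions from $d$.

## 1 Introduction

A generative network draws a vector of independent noise variables and outputs its image under a map. Lee et al. [LGMRA17] gave a criterion for this map to be replaceable by a small network. It should be a composition of *Barron functions*, that is, functions whose gradients have integrable Fourier transforms [Bar93].

This is a hypothesis about a generator. A distribution has many generators, however, and even the number of noise variables is ours to choose. We therefore ask: how smooth must a density be for *some* generator of it to meet the criterion? Is the requirement lowered more by adding functions to the composition, or by adding noise?

Classical results give a first answer. A positive $C^s$ density in dimension $m$ is the image of $m$ noise variables under a $C^{s+1}$ map [DM90], and a map with more than $m/2+1$ derivatives is Barron. So $s>m/2$ suffices. From this point of view extra noise looks unhelpful, since the smoothness criterion becomes more demanding as the input dimension grows.

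### 1.1 Our work

We show that with $d$ noise variables the critical smoothness is
$$
s_*=s_*(m,d):=\frac m2-1+\frac md .
$$
It equals $m/2$ when $d=m$, decreases with each added variable, and tends to $m/2-1$. One Barron function suffices above $s_*$ (Theorem 3.1), and no composition suffices below it (Theorem 4.1). So noise saves up to one full derivative, while composition does not move the threshold. In the plane, for example, the transport argument needs more than one derivative, but any Hölder exponent $s>0$ is enough once $d\ge2$ and $d>2/s$.

Counting predicts this value. At accuracy $\varepsilon$, a $C^s$ density carries about $\varepsilon^{-m/(s+1)}$ bits in Wasserstein distance, and a Barron function of $d$ variables carries about $\varepsilon^{-2d/(d+2)}$. The exponents agree at $s=s_*$. Our main task is to show that this much information can survive the passage from a map to its law, and that the law can be prescribed exactly.

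The idea is as follows. An output cube of side $1/K$ has the same volume as a noise cube of side $K^{-m/d}$, which is much wider when $d>m$. If the generator maps the noise cube onto the output cube, then fine detail of the density can be produced by slow oscillations of the generator. We build a *skeleton* that arranges this at all scales at once without changing the law. It has only about $d/m$ derivatives, too few for the smoothness criterion when $m\ge2$. It is Barron because its cubes sit on a digit set whose Fourier transform has small $L^1$ norm.

### 1.2 Related work

The separation in [LGMRA17, Theorem 4.1] concerns one function, whose Barron constant grows exponentially with the dimension. Here the dimensions are fixed, and the lower bound must exclude every generator of a given law.

Bailey and Telgarsky [BT18] study the trade-off between noise dimension and the size of a ReLU generator. They ask whether surplus noise can help, and observe that it does when uniform variables are summed to approximate a Gaussian. Approximation of general distributions from noise of small or arbitrary dimension is studied in [YLW22, WNWL25]. Dogariu and Bruna [DB26] measure a generative flow by the Barron norms of its velocity fields. We know of no earlier smoothness threshold for exact Barron generation beyond the transport argument above.

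Several ingredients are borrowed. Nested cubes mapped to faster-shrinking cubes appear in the examples of Whitney [Whi35] and Kaufman [Kau79]. Volume-preserving rearrangements of boxes are familiar from Anosov and Katok [AK70], and we change densities using Moser's flow [Mos65]. The entropy exponent $2d/(d+2)$ is known for a single Barron function; see [PV21], and [Mak96, SX24] for related classes. Lemma 4.3 extends it to compositions using Maurey's sampling argument. The packing in Lemma 4.4 is standard in density estimation [NB22].

**Organization of the paper.** Section 2 introduces Barron maps. Section 3 constructs the generator, and Section 4 proves the lower bound and the separation. The appendices contain the proofs of the auxiliary lemmas.

### 1.3 Notation and Definitions

Fix a probability density $\gamma$ on $\mathbb R$ that is positive and smooth on an open interval $I$, vanishes elsewhere, and satisfies $\int e^{c|t|}\gamma(t)\,dt<\infty$ for some $c>0$. The standard Gaussian and the uniform density on $(0,1)$ are the main examples. We write $\gamma_d$ for the product density on $\mathbb R^d$, and identify densities with their measures.

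"Smooth" means $C^\infty$, and a box is a product of intervals. For $s>0$, the space $C^s$ consists of functions with bounded derivatives up to order $k=\lceil s\rceil-1$, those of order $k$ being Hölder with exponent $s-k$.

**Definition 1.1.** The class $\mathcal P^s$ consists of the probability densities $p=\gamma_m+q$ that are positive on $I^m$, where $q\in C^s(\mathbb R^m)$ has compact support in $I^m$.

For $z=(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$, put $\pi z=x$ and $\pi'z=y$. The pushforward of $\mu$ by $f$ is $f_\#\mu$. The Wasserstein distances satisfy
$$
W_1(f_\#\mu,g_\#\mu)\le W_2(f_\#\mu,g_\#\mu)\le\|f-g\|_{L^2(\mu)} .
$$
Throughout, $Q=[-2,2]^d$ and $r=d+2$. Constants may depend on $m$, $d$, $s$ and $\gamma$.

## 2 Barron maps

**Definition 2.1.** A map $f:\mathbb R^a\to\mathbb R^b$ is a **Barron map** if
$$
f(x)=f(0)+Lx+\int(e^{i\langle\omega,x\rangle}-1)\,d\nu(\omega),\qquad
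\|f\|_{\mathcal B}:=\|L\|+\int\|\omega\|\,d|\nu|(\omega)<\infty,
$$
where $L$ is linear and $\nu$ is a $\mathbb C^b$-valued measure on $\mathbb R^a\setminus\{0\}$. The **cost** of a composition $f_l\circ\dots\circ f_1$ is $\prod_i\|f_i\|_{\mathcal B}$.

Suppose a function is $C$-Barron in the sense of [LGMRA17, Definition 2.2] on a set containing a ball of radius $\rho$. Then it agrees on that set with a Barron map satisfying $\|f\|_{\mathcal B}\le C/\rho$. Our lower bound therefore covers all compositions allowed in their Theorem 3.1.

In the other direction, our generators have the form $\pi+h$, where $h$ is continuous and compactly supported, and
$$
\|h\|_{\mathcal B}=\int\|\omega\|\,\|\hat h(\omega)\|\,d\omega<\infty,\qquad
\hat h(\omega)=(2\pi)^{-d}\int h(z)e^{-i\langle\omega,z\rangle}dz .
$$
Their coordinates are Barron in the sense of [LGMRA17] on every bounded set. We use the same formula for complex-valued $h$.

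The seminorm bounds the Lipschitz constant and scales in the same way:
$$
\big\|t\,f((\cdot-z_0)/\rho)\big\|_{\mathcal B}=(t/\rho)\|f\|_{\mathcal B}\qquad(t,\rho>0).\tag{1}
$$
We bound it in two ways, one using smoothness and one using arithmetic structure. Both are proved in Appendix A.

**Lemma 2.2.**

1. If $h$ is continuous and compactly supported and $t>d/2+1$, then $\|h\|_{\mathcal B}\le C_t\|h\|_{H^t}$, where $H^t$ is the $L^2$ Sobolev space.
2. Let $n\ge1$ and $B\ge5n$ be integers. Put $A=\{0,5,\dots,5(n-1)\}$ and $K_j=\{\sum_{i=0}^{j-1}B^ia_i:a_i\in A^d\}$. For smooth $\beta$ supported in $Q$ and any $\vartheta\in\mathbb R^d$,
$$
\Big\|\sum_{k\in K_j}e^{i\langle\vartheta,k\rangle}\beta(\cdot-k)\Big\|_{\mathcal B}\le C\,\|\beta\|_{C^r}\,(C_0\log B)^{dj},
$$
where $C_0$ is an absolute constant.

## 3 Generating a density with one Barron map

### 3.1 Main theorem

**Theorem 3.1 (Main theorem).** Let $d\ge m\ge1$, $s>0$ and $p\in\mathcal P^s$.

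1. If $s>s_*$, there is a Barron map $h$ with compact support in $I^d$ such that $(\pi+h)_\#\gamma_d=p$.
2. If $s<s_*$ and $d>m$, then for every $\eta>0$ and all large $M$ there is a Barron map $f$ with $\|f\|_{\mathcal B}\le M$ and
$$
W_2(f_\#\gamma_d,p)\le M^{-\frac{s+1}{s_*-s}+\eta}.
$$

When $I$ is bounded, part 1 and Barron's theorem give sigmoidal networks with one hidden layer of $k$ nodes whose laws are within $O(k^{-1/2})$ of $p$ in $W_2$. The $\ell^1$ norms of their output weights are bounded independently of $k$.

### 3.2 Moving mass

The construction uses three lemmas, proved in Appendix B. The first rearranges the noise.

**Lemma 3.2.** Let $\Omega\subset\mathbb R^d$ be a bounded open box, $d\ge2$, and let $Q_1,\dots,Q_k\subset\Omega$ be disjoint closed boxes. Let $\Lambda_i$ be affine maps of determinant $1$ such that the sets $\Lambda_i(Q_i)$ are disjoint and contained in $\Omega$. Then some smooth volume-preserving diffeomorphism equals $\Lambda_i$ on each $Q_i$ and is the identity outside a compact subset of $\Omega$.

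The second adds a prescribed divergence to the output density, using only the noise whose $y$ component lies in a chosen set.

**Lemma 3.3.** Let $b$ be a smooth, positive, integrable function on an open box $X\times Y\subset\mathbb R^m\times\mathbb R^{d-m}$. Let $\theta\in C_c^\infty(Y)$ have integral $1$, and let $V\in C_c^\infty(X;\mathbb R^m)$ satisfy $b(x,y)+\theta(y)\operatorname{div}V(x)>0$. Then there is a smooth map $u=u[b,\theta,V]$, supported in $\operatorname{supp}V\times\operatorname{supp}\theta$, with
$$
(\pi+u)_\#b=\pi_\#b+\operatorname{div}V .
$$
If $b$ and $V$ depend smoothly on parameters, so does $u$.

Moreover, there are $\delta_*,C>0$, depending on $\theta$, with the following property. If $\|b-1\|_{C^r}\le\frac12$ and $\|V\|_{C^{r+1}}\le\delta_*$, then the positivity condition holds and $\|u\|_{C^r}\le C\|V\|_{C^{r+1}}$.

The third supplies the vector fields.

**Lemma 3.4.**

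1. Let $S$ be a compact subset of an open box $X$. There is a linear operator $\mathcal D$ taking smooth functions $E$ with support in $S$ and integral zero to smooth vector fields supported in a fixed compact subset of $X$. It satisfies $\operatorname{div}\mathcal DE=E$ and $\|\mathcal DE\|_{C^k}\le C_k\|E\|_{C^k}$ for integers $k\ge1$, and it preserves smooth dependence on parameters.
2. Let $q\in C^s(\mathbb R^m)$ have compact support and integral zero, and let $t_j=tR^{-j}$ with $t>0$, $R>1$. There are smooth functions $q_j$ of integral zero and smooth fields $V_j$, all supported within $\ell^\infty$ distance $t_j$ of $\operatorname{supp}q$, such that $q_j\to q$ uniformly and
$$
q_{j+1}-q_j=\operatorname{div}V_j,\qquad\|\partial^\alpha V_j\|_\infty\le C_\alpha\,t_j^{\,s+1-|\alpha|}.
$$
The constants $C_\alpha$ do not depend on $j$.

We will use one observation repeatedly. If several perturbations of a map have disjoint supports, then the changes they make to its law add up.

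### 3.3 The refinement step

Assume $d>m$. For an odd integer $N\ge3$, set
$$
\kappa=5^{m+2},\qquad n=N^m,\qquad R=N^d,\qquad B=\kappa n=\kappa R^{m/d}.
$$
It is important that $\kappa$ does not depend on $N$. With $A$ as in Lemma 2.2, the cubes $Q_a=(a+Q)/B$, $a\in A^d$, are disjoint and lie in $(-1,1)^d$. There are $n^d=R^m$ of them, so we can fix a bijection
$$
e:A^d\to\{-\tfrac{R-1}2,\dots,\tfrac{R-1}2\}^m .
$$
The noise density on a small cube $z+\rho Q$, in normalized coordinates, is
$$
b_{z,\rho}(\zeta)=\gamma_d(z+\rho\zeta)/\gamma_d(z),\qquad\zeta\in Q .
$$

**Lemma 3.5.** Fix $N$ and a compact set $\mathcal Z\subset I^d$. There are $\rho_*,\delta_*,C>0$ such that the following holds. Let $z\in\mathcal Z$ and $0<\rho\le\rho_*$, and let $W$ be a smooth field supported in $[-1,1]^m$ with $\|W\|_{C^{r+1}}\le\delta_*$. Then there are smooth maps $G=G_{z,\rho}$ and $U=U_{z,\rho,W}$, supported in the interior of $Q$, with these properties.

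1. (Affine on the small cubes) For $a\in A^d$ and $\zeta\in Q$, the map $\pi+G+U$ sends $(a+\zeta)/B$ to $(e(a)+\pi\zeta)/R$.
2. (Change of law) $(\pi+G+U)_\#b_{z,\rho}=\pi_\#b_{z,\rho}+\operatorname{div}W$.
3. ($U$ is small) $\|U\|_{C^r}\le C\|W\|_{C^{r+1}}$.
4. ($G$ varies slowly with $z$) $G_{z,\rho}=\int_{\mathbb R^d}e^{i\langle\lambda,z\rangle}\beta_{\lambda,\rho}\,d\lambda$, where the $\beta_{\lambda,\rho}$ are smooth, supported in $Q$ and independent of $z$, and $\int\|\beta_{\lambda,\rho}\|_{C^r}\,d\lambda\le C$.

*Proof.* Number the residue classes of $\mathbb Z^m$ modulo $5$ by $0,\dots,5^m-1$, and let $c(a)$ be the number of the class of $e(a)$. Let $v$ be the first basis vector of $\mathbb R^{d-m}$. Define
$$
\Lambda_a\Big(\frac{a+\zeta}B\Big)=\Big(\frac{e(a)+\pi\zeta}R,\ \kappa^{-\frac d{d-m}}\big(5c(a)v+\pi'\zeta\big)\Big).
$$
Its determinant is $B^dR^{-m}\kappa^{-d}=1$. On $Q_a$, its first $m$ coordinates are at most $\frac12+\frac3{2R}<1$ in absolute value, and the others are at most $5^{m+1}/\kappa<1$.

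The images $\Lambda_a(Q_a)$ are disjoint. Indeed, let $a\ne a'$. If $c(a)\ne c(a')$, the ranges of $y_1$ are disjoint. If $c(a)=c(a')$, then $e(a)$ and $e(a')$ differ by at least $5$ in some coordinate, so the ranges of $x$ are disjoint. Lemma 3.2 extends the maps $\Lambda_a$ to a volume-preserving diffeomorphism $\Phi$ that is the identity outside a compact subset of $(-1,1)^d$.

If $b=b_{z,\rho}$ were constant, $\pi\circ\Phi$ would have the same law as $\pi$. In general,
$$
(\pi\circ\Phi)_\#b=\pi_\#b-E_{z,\rho},\qquad E_{z,\rho}(x)=\int(b-b\circ\Phi^{-1})(x,y)\,dy .
$$
The function $E_{z,\rho}$ has integral zero and is supported in a fixed compact subset of $(-1,1)^m$. Both $b-1$ and $E_{z,\rho}$ are $O(|\rho|)$ in $C^{r+1}$, uniformly for $z$ in a neighborhood of $\mathcal Z$.

Fix smooth $\theta_1,\theta_2$ of integral $1$, compactly supported in $(1,2)^{d-m}$ and $(-2,-1)^{d-m}$ respectively. For small $\rho_*$ and $\delta_*$, Lemma 3.3 lets us define
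$$
G=\pi\circ\Phi-\pi+u[b,\theta_1,\mathcal DE_{z,\rho}],\qquad U=u[b,\theta_2,W].
$$
The three perturbations of $\pi$ have disjoint supports, and only the first meets the cubes $Q_a$. This gives properties 1, 2 and 3.

Finally, $G_{z,\rho}(\zeta)$ is jointly smooth in $(z,\rho,\zeta)$ for $z$ near $\mathcal Z$ and $\rho$ near $[0,\rho_*]$. Multiply it by a smooth cutoff in $z$ equal to $1$ on $\mathcal Z$, and let $\beta_{\lambda,\rho}$ be the Fourier transform of the product in $z$. Then $\|\beta_{\lambda,\rho}\|_{C^r}$ decays faster than any power of $\|\lambda\|$, uniformly in $\rho$. Fourier inversion gives property 4. ∎

### 3.4 Proof of main theorem

**The case $d=m$.** This is the classical argument. Decrease $s$ so that it is not an integer and still exceeds $m/2$. Let $\Gamma:I^m\to(0,1)^m$ apply the distribution function of $\gamma$ to each coordinate. The density $\tilde p$ of $\Gamma_\#p$ is positive, of class $C^s$, and equal to $1$ outside a compact subset of $(0,1)^m$.

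For such a density, the Dacorogna–Moser theorem with control of the support [Tei17] gives a $C^{s+1}$ diffeomorphism $\phi$ with $\det D\phi=\tilde p$ that is the identity outside a compact subset of $(0,1)^m$. (For $m=1$, integrate $\tilde p$.) Then $\Gamma^{-1}\circ\phi^{-1}\circ\Gamma$ pushes $\gamma_m$ to $p$. It differs from the identity by a compactly supported $C^{s+1}$ map. This map lies in $H^t$ for all $t<s+1$, so it is Barron by Lemma 2.2(1).

**The case $d>m$.** Write $p=\gamma_m+q$. Choose $N$ so large that
$$
\kappa^dR^{-s}<1,\qquad\kappa R^{m/d-1}(C_0\log B)^d<1 .\tag{2}
$$
This is possible because $s>0$ and $d>m$. Constants below may depend on $p$ and $N$, but not on the level $j$.

A *cell* is a cube $F=z_F+\rho_FQ$ together with a target center $x_F\in\mathbb R^m$ and a target scale $t_F>0$. Its local coordinate is $\zeta_F(z)=(z-z_F)/\rho_F$. A map is *flat* on $F$ if it equals $x_F+t_F\,\pi\zeta_F$ there.

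*Step 1: cells of level 0.* Take a bounded open box $X\supset\operatorname{supp}q$ with closure in $I^m$. Choose $c\in(0,\frac13)$ with $q\ge-(1-3c)\gamma_m$, and put $\delta=c\inf_X\gamma_m$. By cutting off $\gamma_{d-m}$ and normalizing, choose $\theta\in C_c^\infty(I^{d-m})$ with
$$
\int\theta=1,\qquad0\le(1-c)\theta<\gamma_{d-m}\quad\text{on }I^{d-m}.
$$
Let $Y$ be a bounded open box with closure in $I^{d-m}\setminus\operatorname{supp}\theta$, so small that $\operatorname{vol}(Y)\sup_{X\times Y}\gamma_d\le\delta$. We apply Lemma 3.5 with $\mathcal Z=\overline{X\times Y}$.

Choose $t>0$ so that the closed $\ell^\infty$ neighborhood of $\operatorname{supp}q$ of radius $4t$ lies in $X$. Create one cell $F$ for each point $x_F\in t\mathbb Z^m$ within $\ell^\infty$ distance $2t$ of $\operatorname{supp}q$. Give these finitely many cells distinct centers $z_F\in X\times Y$, and choose distinct points $y_F\in Y$. Set $t_F=t$ and $\rho_F=\rho\le\rho_*$. The affine maps
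$$
z_F+\rho\zeta\ \mapsto\ \big(x_F+t\,\pi\zeta,\ y_F+(\rho^d/t^m)^{1/(d-m)}\pi'\zeta\big)
$$
have determinant $1$. For small $\rho$ the cells are disjoint subsets of $X\times Y$, and so are their images. Fix such a $\rho$, and let $\Phi_0$ be the extension given by Lemma 3.2 on $X\times Y$.

The map $\pi\circ\Phi_0$ is flat on every cell of level $0$. Its law is $\gamma_m+E_0$, where
$$
E_0(x)=\int_Y(\gamma_d\circ\Phi_0^{-1}-\gamma_d)(x,y)\,dy .
$$
This function is smooth, compactly supported in $X$, of integral zero, and bounded by $\delta$.

*Step 2: cells of higher levels.* Put $\rho_j=\rho B^{-j}$ and $t_j=tR^{-j}$. A cell $F$ of level $j$ has one child for each $a\in A^d$. The child is the cube $z_F+\rho_jQ_a$, with center $z_F+\rho_{j+1}a$, target center $x_F+t_{j+1}e(a)$ and target scale $t_{j+1}$. Cells of the same level are disjoint.

Consider the descendants at level $j$ of a cell $F_0$ of level $0$. Their centers form the set $z_{F_0}+\rho_jK_j$. By uniqueness of balanced base-$R$ expansions, their target centers are the points of $t_j\mathbb Z^m$ in $x_{F_0}+(-\frac t2,\frac t2)^m$, each occurring once.

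Take $q_j,V_j$ from Lemma 3.4(2). Fix $\chi\in C_c^\infty((-1,1)^m)$ whose integer translates sum to $1$. Suppose $j\ge1$, $x'\in t_j\mathbb Z^m$, and $\chi((\cdot-x')/t_j)V_j$ is not identically zero. Then $x'$ is within $2t_j$ of $\operatorname{supp}q$, so the nearest point of $t\mathbb Z^m$ is within $2t_j+t/2\le2t$ of it. Hence $x'$ is the target center of exactly one cell of level $j$, and
$$
\sum_{F\text{ of level }j}\chi\Big(\frac{x-x_F}{t_j}\Big)V_j(x)=V_j(x).\tag{3}
$$

For a cell $F$ of level $j$, define
$$
W_F(\xi)=\frac{t_j^{\,m-1}}{\gamma_d(z_F)\,\rho_j^d}\;\chi(\xi)\,V_j(x_F+t_j\xi).
$$
Since $t_j^m/\rho_j^d=(t^m/\rho^d)\kappa^{dj}$, Lemma 3.4(2) gives
$$
\|W_F\|_{C^{r+1}}\le C(\kappa^dR^{-s})^j .\tag{4}
$$
By (2), we can choose $j_0\ge1$ so that this is at most $\delta_*$ for all $j\ge j_0$, and so that $\|q_{j_0}-q\|_\infty\le\delta$. Redefine $W_F=0$ at levels below $j_0$.

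*Step 3: the generator.* We have $q_{j_0}-E_0\ge-(1-c)\gamma_m$. The choice of $\theta$ therefore gives $\gamma_d(x,y)+\theta(y)(q_{j_0}-E_0)(x)>0$ on $I^d$. Using Lemma 3.3, define
$$
f_0=\pi\circ\Phi_0+u[\gamma_d,\theta,\mathcal D(q_{j_0}-E_0)].
$$
The second term vanishes on $X\times Y$. So $f_0$ is flat on the cells of level $0$ and has law $\gamma_m+q_{j_0}$. Also $f_0-\pi$ is smooth and compactly supported in $I^d$.

Now put $f_{j+1}=f_j+S_j+T_j$, where
$$
S_j=t_j\sum_{F\text{ of level }j}G_{z_F,\rho_j}\circ\zeta_F,\qquad
T_j=t_j\sum_{F\text{ of level }j}U_{z_F,\rho_j,W_F}\circ\zeta_F .
$$
The terms $S_j$ form the skeleton, and the terms $T_j$ carry the detail of $p$. By induction and Lemma 3.5(1), $f_j$ is flat on all cells of level $j$.

On such a cell, $\gamma_d(z)\,dz=\gamma_d(z_F)\rho_j^d\,b_{z_F,\rho_j}(\zeta)\,d\zeta$. By Lemma 3.5(2), the modification on $F$ changes the output density by
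$$
\gamma_d(z_F)\rho_j^d\,t_j^{-m}(\operatorname{div}W_F)\Big(\frac{x-x_F}{t_j}\Big).
$$
This is zero for $j<j_0$. For $j\ge j_0$ it equals $\operatorname{div}\big[\chi((x-x_F)/t_j)V_j(x)\big]$, and by (3) these changes sum to $q_{j+1}-q_j$. Thus $f_j$ has law $\gamma_m+q_j$ for all $j\ge j_0$.

By Lemma 3.5(3,4) and (4),
$$
\|S_j\|_\infty\le CR^{-j},\qquad\|T_j\|_\infty\le C(\kappa^dR^{-s-1})^j .\tag{5}
$$
Hence $f_j$ converges uniformly to a map $f$. Since $q_j\to q$ uniformly, $f_\#\gamma_d=p$. All $S_j$ and $T_j$ are supported in $\mathcal Z$, so $f-\pi$ has compact support in $I^d$.

*Step 4: the Barron estimates.* Consider the part of $S_j$ inside one cell $F_0$ of level $0$. In the coordinate $\zeta=(z-z_{F_0})/\rho_j$, Lemma 3.5(4) expresses it as
$$
t_j\int e^{i\langle\lambda,z_{F_0}\rangle}\sum_{k\in K_j}e^{i\langle\rho_j\lambda,k\rangle}\beta_{\lambda,\rho_j}(\zeta-k)\,d\lambda .
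$$
Apply Lemma 2.2(2) under the integral, use (1), and sum over the finitely many $F_0$. This gives
$$
\|S_j\|_{\mathcal B}\le C\,\frac{t_j}{\rho_j}(C_0\log B)^{dj}\le C\big(\kappa R^{m/d-1}(C_0\log B)^d\big)^j ,
$$
which is summable by (2).

In the same coordinate, the part of $T_j/t_j$ inside $F_0$ is a sum of $R^{mj}$ functions supported in disjoint translates of $Q$. Each has $C^r$ norm at most $C(\kappa^dR^{-s})^j$. The sum therefore has $H^r$ norm at most $CR^{mj/2}(\kappa^dR^{-s})^j$. By Lemma 2.2(1) and (1),
$$
\|T_j\|_{\mathcal B}\le C\big(\kappa R^{m/d-1}\cdot R^{m/2}\cdot\kappa^dR^{-s}\big)^j=C\big(\kappa^{d+1}R^{\,s_*-s}\big)^j .\tag{6}
$$

If $s>s_*$, we take $N$ large enough at the outset that $\kappa^{d+1}R^{s_*-s}<1$. Then (6) is summable, and part 1 follows.

If $s<s_*$, let $f^{(J)}=f-\sum_{j\ge J}T_j$. By (5) and (6),
$$
\|f^{(J)}\|_{\mathcal B}\le C(\kappa^{d+1}R^{s_*-s})^J,\qquad W_2(f^{(J)}_\#\gamma_d,p)\le C(\kappa^dR^{-s-1})^J .
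$$
Take the largest $J$ for which the first bound is at most $M$. The error is then $O(M^{-\tau_N})$, where
$$
\tau_N=\frac{(s+1)\log R-d\log\kappa}{(s_*-s)\log R+(d+1)\log\kappa}.
$$
As $N\to\infty$, this tends to $(s+1)/(s_*-s)$. Part 2 follows. ∎

## 4 Separation between extra noise and extra layers

For $l\ge1$ and $w\ge\max(d,m)$, let $\mathcal G_M(d,l,w)$ be the set of laws $f_\#\gamma_d$ on $\mathbb R^m$, where $f$ is a composition of $l$ Barron maps with intermediate dimensions at most $w$ and cost at most $M$.

Fix a closed cube $X_0\subset I^m$, and let $\mathcal X^s$ be the set of $p\in\mathcal P^s$ such that $p-\gamma_m$ is supported in $X_0$. With the $C^s$ distance, this is an open subset of an affine Banach space. By Baire's theorem, a *residual* subset, meaning one that contains a countable intersection of dense open sets, is dense.

**Theorem 4.1.** Let $d,m\ge1$ and $0<s<s_*$. For all $p$ in a residual subset of $\mathcal X^s$, the following holds. For every $l$, $w$ and $\eta>0$, there are arbitrarily large $M$ with
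$$
\inf_{\mu\in\mathcal G_M(d,l,w)}W_1(\mu,p)>M^{-\frac{s+1}{s_*-s}-\eta}.
$$
In particular, no composition of Barron maps pushes $\gamma_d$ to $p$.

So both the threshold and the exponent in Theorem 3.1 are sharp, and neither improves under composition.

**Corollary 4.2.**

1. For every $d\ge m\ge2$, some density on $\mathbb R^m$ is the image of $\gamma_{d+1}$ under one Barron map, but is not the image of $\gamma_d$ under any composition of Barron maps.
2. If $s>\max(0,m/2-1)$, then for large $d$ every $p\in\mathcal P^s$ is the image of $\gamma_d$ under one Barron map. If $0<s<m/2-1$, some $p\in\mathcal P^s$ is not the image of any $\gamma_d$ under any composition of Barron maps.

*Proof.* For part 1, note that $0<s_*(m,d+1)<s_*(m,d)$. Choose $s$ between the two and apply both theorems. For part 2, use that $s_*(m,d)$ decreases to $m/2-1$, and intersect the residual sets of Theorem 4.1 over all $d$. ∎

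### 4.1 Counting compositions

Put $\alpha=2d/(d+2)$, so that $\alpha(s_*+1)=m$. A later map in a composition may have many more than $d$ inputs. However, it is evaluated only on a Lipschitz image of $\mathbb R^d$, and this keeps the entropy exponent at $\alpha$.

**Lemma 4.3.** Let $\mathcal F_l$ be the set of compositions $f_l\circ\dots\circ f_1$ on $\mathbb R^d$ with all dimensions at most $w$, $f_i(0)=0$ and $\|f_i\|_{\mathcal B}\le1$. For $\varepsilon<\frac12$, it has an $\varepsilon$-net in $L^2(\gamma_d)$ whose cardinality has logarithm at most $C\varepsilon^{-\alpha}\log^C(1/\varepsilon)$. Here $C$ may depend on $l$ and $w$.

*Proof.* Pad with zeros so that every $f_i$ maps $\mathbb R^w$ to itself, and let $\mathcal F_0$ consist of the inclusion $\mathbb R^d\to\mathbb R^w$. Every $\phi\in\mathcal F_l$ is $1$-Lipschitz and satisfies $\|\phi(z)\|\le\|z\|$.

We show that for each fixed such $\phi$, the set $\{f\circ\phi:f(0)=0,\ \|f\|_{\mathcal B}\le1\}$ has an $O(\varepsilon)$-net of the stated size, with constants independent of $\phi$. The lemma then follows by induction: let $\phi$ run over a net contained in $\mathcal F_{l-1}$, and use that $f$ is $1$-Lipschitz.

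Let $n=\lceil\varepsilon^{-2/(d+2)}\rceil$, so that $n^d=O(\varepsilon^{-\alpha})$. Split $f$ into three parts according to $\|\omega\|$.

*Frequencies $\|\omega\|>n/\varepsilon$.* This part is bounded by $2\varepsilon$, and we discard it.

*Frequencies $n<\|\omega\|\le n/\varepsilon$.* Here $|\nu|$ has mass at most $1/n$. So this part of $f\circ\phi$ is the expectation of $(e^{i\langle\omega,\phi\rangle}-1)v$ for a random pair $(\omega,v)$, with $v\in\mathbb C^w$ and $\|v\|\le1/n$. An average of $n^d$ independent samples has expected squared $L^2(\gamma_d)$ error at most $4n^{-d-2}\le4\varepsilon^2$. Fix samples achieving this bound, and round every $\omega$ and $v$ to a grid of spacing $\varepsilon$. The added error is $O(\varepsilon)$, and the result is described by $O(n^d\log(1/\varepsilon))$ bits.

*Frequencies $\|\omega\|\le n$, together with the linear term.* Call this part $g$. It satisfies $\|g(\phi(z))\|\le\|z\|$. By the tail assumption on $\gamma$, replacing $g\circ\phi$ by zero outside a cube of integer side $\ell=O(\log(1/\varepsilon))$ centered at the origin costs at most $\varepsilon$ in $L^2(\gamma_d)$. Divide this cube into $(\ell n)^d$ cubes of side $1/n$.

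On a small cube with center $z_0$, write $\phi(z)=\phi(z_0)+\xi/n$, where $\|\xi\|\le\sqrt d$. All partial and unit directional derivatives of positive order of $\xi\mapsto g(\phi(z_0)+\xi/n)$ are bounded by $1$, and its value at $0$ is $O(\ell)$. Its Taylor polynomial of degree $k$ has error at most $d^{(k+1)/2}/(k+1)!$, which is below $\varepsilon$ for some $k=O(\log(1/\varepsilon))$. There are $O(k^w)$ coefficients, and $O(\log(1/\varepsilon))$ bits for each determine the polynomial within $\varepsilon$ on $\|\xi\|\le\sqrt d$. This part therefore takes $O(n^d\log^{d+w+1}(1/\varepsilon))$ bits.

Adding the approximations and taking real parts gives the net. ∎

### 4.2 Counting densities

**Lemma 4.4.** For every nonempty open set $\mathcal O\subset\mathcal X^s$ there is $c>0$ such that, for every integer $K\ge1$, the set $\mathcal O$ contains at least $e^{K^m/8}$ densities at pairwise $W_1$ distance at least $cK^{-s-1}$.

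*Proof.* Fix $p\in\mathcal O$ and a nonzero smooth $\psi$ of integral zero supported in the interior of $X_0$. Divide $X_0$ into $K^m$ equal cubes, and let $\psi_k$ be $\psi$ composed with the homothety from the $k$th cube onto $X_0$. For $\tau\in\{0,1\}^{K^m}$, put
$$
p_\tau=p+\delta K^{-s}\sum_k\tau_k\psi_k .
$$
Then $\|p_\tau-p\|_{C^s}\le C\delta$ uniformly in $K$ and $\tau$, so all $p_\tau$ lie in $\mathcal O$ for a small fixed $\delta$.

By the Gilbert–Varshamov bound, there are at least $e^{K^m/8}$ strings that pairwise differ in at least $K^m/4$ places. For two of them, the function $\varphi=K^{-1}\sum_k(\tau_k-\tau'_k)\psi_k$ has Lipschitz constant $O(1)$, and
$$
\int\varphi\,(p_\tau-p_{\tau'})\ge\tfrac14\,\delta K^{-s-1}\|\psi\|_2^2 .
$$
The left side is at most $\operatorname{Lip}(\varphi)\,W_1(p_\tau,p_{\tau'})$, which proves the lemma. ∎

### 4.3 Proof of Theorem 4.1

By translating and rescaling the intermediate spaces using (1), any composition of cost at most $M$ can be written as $f(0)+M\tilde f$ with $\tilde f\in\mathcal F_l$. If $M\ge1$ and its law is within $W_1$ distance $1$ of $\mathcal X^s$, comparing first moments gives $\|f(0)\|=O(M)$. So by Lemma 4.3, for $\varepsilon<\frac12$ these laws are covered by a family of $W_1$ balls of radius $\varepsilon$ whose cardinality has logarithm at most
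$$
C(M/\varepsilon)^\alpha\log^C(M/\varepsilon).\tag{7}
$$

Fix $l$, $w$, $\eta>0$ and an integer $M_0$. Let $\mathcal A$ be the set of $p\in\mathcal X^s$ whose $W_1$ distance to $\mathcal G_M(d,l,w)$ is at most $M^{-\frac{s+1}{s_*-s}-\eta}$ for every integer $M\ge M_0$. This set is closed. We claim that its interior is empty.

Otherwise, apply Lemma 4.4 to its interior. For large $M$, take
$$
\eta'=\frac\eta{2(s+1)},\qquad K=\Big\lceil M^{\frac1{s_*-s}+\eta'}\Big\rceil,\qquad\varepsilon=\frac c5K^{-s-1}.
$$
Then $\varepsilon>M^{-\frac{s+1}{s_*-s}-\eta}$. So each density of the packing is within $\varepsilon$ of a law in $\mathcal G_M(d,l,w)$, and hence within $2\varepsilon$ of the center of a covering ball. The densities are $5\varepsilon$ apart, so these centers are distinct. By (7) and $\alpha(s_*+1)=m$,
$$
\frac{K^m}8\le C(MK^{s+1})^\alpha\log^CM
=CK^m\Big(\frac M{K^{s_*-s}}\Big)^\alpha\log^CM
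\le CK^mM^{-\alpha\eta'(s_*-s)}\log^CM .
$$
This fails for large $M$, which proves the claim.

Remove the sets $\mathcal A$ for all $l,w,M_0$ and all rational $\eta>0$. What remains is residual and has the stated property. A density generated exactly lies in $\mathcal G_M(d,l,w)$ for some $l,w$ and all large $M$, so it has been removed. ∎

### 4.4 The number of Barron-generated distributions

At the level of exponents, there are as many generated laws as generators, even in the plane.

**Corollary 4.5.** Let $d\ge m\ge2$. The set of laws $f_\#\gamma_d$ on $\mathbb R^m$ with $f(0)=0$ and $\|f\|_{\mathcal B}\le1$ has metric entropy $\varepsilon^{-2d/(d+2)+o(1)}$, in both $W_1$ and $W_2$.

*Proof.* The upper bound is Lemma 4.3. For the lower bound, fix $s>s_*>0$. By Theorem 3.1, $\mathcal X^s$ is the union over integers $M$ of the sets of densities having a generator with $\|f(0)\|\le M$ and $\|f\|_{\mathcal B}\le M$. By Baire's theorem, one of these sets is dense in a nonempty open set. By Lemma 4.4, its entropy in $W_1$ is at least $c\varepsilon^{-m/(s+1)}$ for small $\varepsilon$.

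Subtracting $f(0)$ and dividing by $M$ changes the scale by a constant factor and lowers the entropy by at most $O(\log(1/\varepsilon))$. Now let $s$ decrease to $s_*$. ∎

The bound of $O(\varepsilon^{-2})$ nodes in [LGMRA17, Corollary 3.3] comes from approximating the generator itself. One might hope to need far fewer nodes when only the law matters and the output dimension is small. But a network with $k$ nodes in one hidden layer, a Lipschitz activation, and weights bounded by a fixed power of $1/\varepsilon$ is determined within $\varepsilon$ in $L^2(\gamma_d)$ by $O(k\log(k/\varepsilon))$ bits. By Corollary 4.5, such networks need $\varepsilon^{-2d/(d+2)+o(1)}$ nodes in the worst case. For them, the exponent $2$ cannot be lowered uniformly in $d$, even when $m=2$.

## 5 Conclusion

For positive Hölder perturbations of the base density, the hypothesis of Barron generation has the sharp threshold $m/2-1+m/d$. One Barron function attains it, longer compositions do not lower it, and every additional noise variable does.

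We have not settled the endpoint $s=s_*$. We also do not know whether the same threshold holds for densities that are rough up to the boundary of their support. Finally, our constants depend on the dimensions. It would be interesting to identify high-dimensional families for which extra noise reduces the Barron constant from exponential to polynomial.

## Appendix A. Fourier estimates

*Proof of Lemma 2.2.* Part 1 follows from Cauchy–Schwarz, because $\int\|\omega\|^2(1+\|\omega\|^2)^{-t}d\omega<\infty$ for $t>d/2+1$.

For part 2, the Fourier transform of the sum is $\hat\beta(\omega)P(\omega-\vartheta)$, where
$$
P(\omega)=\sum_{k\in K_j}e^{-i\langle k,\omega\rangle}=\prod_{\ell=1}^d\prod_{i=0}^{j-1}D(B^i\omega_\ell),\qquad D(\xi)=\sum_{a\in A}e^{-ia\xi}.
$$
Integration by parts gives $\|\omega\|\,\|\hat\beta(\omega)\|\le C\|\beta\|_{C^r}(1+\|\omega\|)^{-d-1}$. Summing over the period cubes of $P$, the seminorm is at most $C\|\beta\|_{C^r}$ times the mean of $|P|$.

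For a nonnegative $2\pi$-periodic function $F$, a change of variables gives
$$
\int_0^{2\pi}|D(\xi)|\,F(B\xi)\,d\xi=\int_0^{2\pi}F(\xi)\,\frac1B\sum_{k=0}^{B-1}\Big|D\Big(\frac{\xi+2\pi k}B\Big)\Big|\,d\xi .
$$
Summing the geometric series, $|D(\xi)|\le\min\{n,1/\Delta(\xi)\}$, where $\Delta(\xi)$ is the distance from $\xi$ to $\frac{2\pi}5\mathbb Z$. For each integer $h\ge0$, at most $10$ of the $B$ equally spaced points in the sum have $\Delta\in[2\pi h/B,\,2\pi(h+1)/B)$. So the average over $k$ is at most
$$
\frac{10n}B+\sum_{h=1}^B\frac{10}{2\pi h}\le C_0\log B .
$$
Applying this $j$ times in each of the $d$ coordinates bounds the mean of $|P|$ by $(C_0\log B)^{dj}$. ∎

## Appendix B. Omitted proofs in Section 3

We use two classical theorems. A diffeomorphism is *compactly supported* if it is the identity outside a compact set.

- **Disc theorem** (Palais and Cerf; see [Hir76, Chapter 8, Theorem 3.1]). Let $\iota_0,\iota_1$ be smooth orientation-preserving embeddings of a closed $d$-ball into a connected open set $O\subset\mathbb R^d$. Then $\iota_1=\Psi\circ\iota_0$ for some compactly supported diffeomorphism $\Psi$ of $O$.
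- **Moser's theorem**, in compactly supported form [Mos65]. Let $J$ be smooth and positive on a connected open set $O$, with $J-1$ compactly supported and of integral zero. Then some compactly supported diffeomorphism $\Theta$ of $O$ satisfies $(J\circ\Theta)\det D\Theta=1$.

*Proof of Lemma 3.2.* Enlarge each $Q_i$ to a smooth convex body $Q_i'$ containing it in its interior, so slightly that the hypotheses still hold. Since $d\ge2$, removing finitely many disjoint compact convex subsets from $\Omega$ leaves it connected.

Suppose a compactly supported diffeomorphism $\Psi_{i-1}$ of $\Omega$ equals $\Lambda_h$ on $Q_h'$ for all $h<i$. Then $\Psi_{i-1}$ and $\Lambda_i$ both embed $Q_i'$, preserving orientation, in the connected open set $\Omega\setminus\bigcup_{h<i}\Lambda_h(Q_h')$. Composing $\Psi_{i-1}$ with the diffeomorphism given by the disc theorem on that set yields $\Psi_i$. Starting from the identity, we reach a map $\Psi$ that equals $\Lambda_i$ on every $Q_i'$.

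Let $J=\det D\Psi$. The function $J-1$ has integral zero and compact support in the connected open set $O=\Omega\setminus\bigcup_iQ_i$. Take $\Theta$ from Moser's theorem, extended by the identity. Then $\Psi\circ\Theta$ has the required properties. ∎

*Proof of Lemma 3.3.* For $0\le\tau\le1$, put
$$
b_\tau=b+\tau\,\theta\operatorname{div}V>0,\qquad v_\tau=-\theta V/b_\tau .
$$
Then $\partial_\tau b_\tau+\operatorname{div}_x(b_\tau v_\tau)=0$. So for each fixed $y$, the time-one flow of $v_\tau(\cdot,y)$ pushes $b(\cdot,y)$ to $b_1(\cdot,y)$. Write this flow as $x\mapsto x+u(x,y)$. Integrating over $y$ gives the formula for the law. The flow fixes all points where $\theta V=0$, and it depends smoothly on parameters.

Under the additional hypotheses, $b_\tau\ge\frac14$ if $\delta_*$ is small, and so $\|v_\tau\|_{C^r}\le C\|V\|_{C^{r+1}}$. Differentiating the flow equation up to $r$ times in $(x,y)$ and applying Grönwall's inequality gives the same bound for $u$. ∎

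*Proof of Lemma 3.4.* For part 1, let $\theta_i$ be a smooth function of integral $1$, compactly supported in the $i$th side of $X$. Set
$$
P_iE=\theta_1(x_1)\cdots\theta_i(x_i)\int E\,dx_1\cdots dx_i ,
$$
so that $P_0E=E$ and $P_mE=0$. The difference $P_{i-1}E-P_iE$ has integral zero in $x_i$. Let the $i$th component of $\mathcal DE$ be its compactly supported primitive in $x_i$. The divergence telescopes to $E$, and the other claims follow from the formula.

For part 2, choose a smooth $\varphi$ supported in $[-1,1]^m$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\psi(x)=x\varphi(x)$, and write $\varphi_\tau=\tau^{-m}\varphi(\cdot/\tau)$ and $\psi_\tau=\tau^{-m}\psi(\cdot/\tau)$. Differentiation gives $\partial_\tau\varphi_\tau=-\operatorname{div}\psi_\tau$. Define
$$
q_j=\varphi_{t_j}*q,\qquad V_j=\int_{t_{j+1}}^{t_j}\psi_\tau*q\,d\tau .
$$
Then $q_{j+1}-q_j=\operatorname{div}V_j$, and the claims about supports, integrals and convergence hold.

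The function $\psi$ and all its derivatives integrate to zero against polynomials of degree below $\lceil s\rceil$. In computing $\partial^\alpha(\psi_\tau*q)(x)$, we may therefore subtract from $q$ its Taylor polynomial of degree $\lceil s\rceil-1$ at $x$. The remainder is $O(\tau^s)$ on the support of the kernel. Hence $\|\partial^\alpha(\psi_\tau*q)\|_\infty\le C_\alpha\tau^{s-|\alpha|}$, and integrating in $\tau$ gives the bound on $V_j$. ∎
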